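# Optimal Gaussian approximation on the third Wiener chaos and lower bounds for bispectrum estimators on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close to Gaussian a unit-variance element of the third Wiener chaos in $n$ variables can be. Its fourth cumulant is at least $270/(7n)$, with equality exactly for normalized sums of independent copies of Cartan's octonionic cubic in 26 variables. The smallest total variation distance to the normal law is therefore asymptotic to $C_*/n$, with an explicit $C_*\approx2.25$. Under the Gaussian hypothesis $f_{\rm NL}=0$, this bounds from below the approximation error of every deterministic linear combination of narrow-band sample bispectra. The Komatsu–Spergel–Wandelt estimator asymptotically exceeds the bound by a factor of at least $7/5$. Sharpness is proved over the whole chaos, not within its rotation-invariant part.

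## 1 Introduction

Cubic statistics are the standard tool for estimating the non-linearity parameter $f_{\rm NL}$ of a spherical random field. The best known is the Komatsu–Spergel–Wandelt (KSW) estimator [6], a weighted sum of sample bispectra. For its restriction to the multipoles $rL\le\ell\le L$, Durastanti [4] states a Gaussian approximation in total variation at rate $L^{-2}$. He suggests that this fast rate reflects an optimal balancing of the weights in Fock space.

This suggestion leads to an extremal problem. The band contains $n\sim(1-r^2)L^2$ real coefficients, and for $f_{\rm NL}=0$ the estimator lies in the third Wiener chaos that they generate. Which element of this chaos is closest to Gaussian, and how close is it?

Two bodies of work bear on the question. In probability, the fourth moment theorem [14] and its optimal forms [1, 13, 8] reduce it to minimizing the fourth cumulant; the cumulants of individual bispectra are computed in [9, 10]. The usual contraction formula and the Cauchy–Schwarz inequality give the lower bound $36/n$. This identifies the order $1/n$, and we know of no earlier bound with a better asymptotic constant.

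In algebra, Cartan [2] showed that harmonic cubics in $n\ge3$ variables whose gradient has constant length on the sphere exist only for $n=5,8,14,26$ (see also [17]). Dimension restrictions of this kind can be obtained by evaluating tensor diagrams, as done by Cvitanović [3] and Rost [15]. Division algebras also occur in extremal problems for the supremum norm of a tensor [7, 18]. The diagrammatic arguments start from an exact identity, however, and a minimizer of the fourth cumulant need not satisfy it.

Our main result is that every unit-variance element $F$ of the third chaos in $n$ variables satisfies
$$\operatorname{Cum}_4(F)\ge\frac{270}{7n}.$$
No symmetry is assumed. Equality holds only for sums of independent copies of Cartan's 26-dimensional cubic, so coupling more than 26 variables brings no gain. We deduce the exact asymptotics of the best total variation distance. We also show that, under Gaussianity, the KSW estimator does not attain the optimal constant.

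The proof studies the curvature operator of a minimizing tensor. Two sums of squares force its spectrum to be strongly skewed to the right, and a symmetric nonnegative kernel on its eigenvalues limits that skewness. The two constraints meet at Cartan's cubic. The diagram calculus follows [3], and curvature tensors of metrized algebras are studied in [5]. The idea of bounding the norm of every solution of a cubic tensor equation linearly in the dimension appears, for four-index tensors, in [16].

Section 2 fixes the setting. Section 3 states the auxiliary estimates and the main theorems, Section 4 lists some exact values, and Section 5 contains the proofs.

## 2 Preliminary results

Throughout, $Z\sim\mathcal N(0,1)$, $H_j$ is the $j$-th Hermite polynomial, and $\|\cdot\|$ is the Hilbert–Schmidt norm. A sum without subscripts runs over all indices that are not free.

### 2.1 Cumulants on the third Wiener chaos

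Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. The third chaos consists of the variables
$$I_3(f)=\sum f_{abc}\xi_a\xi_b\xi_c-3\sum f_{abb}\xi_a,$$
where $f$ is a real symmetric tensor. Write $\mathcal H_3(n)$ for its elements of variance one. With the symmetric matrices $K_a=(f_{abc})_{b,c}$, define
$$\gamma_{ab}=\operatorname{tr}K_aK_b,\qquad f'_{abc}=\operatorname{tr}K_aK_bK_c,\qquad Q_{abcd}=\operatorname{tr}K_aK_bK_cK_d,$$
$$M_{abcd}=\sum f_{abe}f_{cde},\qquad S_{abcd}=M_{abcd}+M_{acbd}+M_{adbc},\qquad R_{abcd}=M_{acbd}-M_{adbc}.$$
A contraction is pictured as a cubic graph with a copy of $f$ at each vertex. The first three invariants are
$$\Theta=\|f\|^2=\operatorname{tr}\gamma,\qquad P=\|M\|^2=\operatorname{tr}\gamma^2,\qquad T=\sum M_{abcd}M_{acbd}=\langle f,f'\rangle.$$
The graph of $T$ is the tetrahedron. The variance of $I_3(f)$ is $6\Theta$, and the diagram formula for its fourth cumulant has $1944$ terms equal to $P$ and $1296$ equal to $T$. The normalized fourth cumulant is thus
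$$\kappa(f)=\frac{18(3P+2T)}{\Theta^2}.\tag{1}$$

The next statement is a direct consequence of [1, 8].

**Proposition 1.** *There is an absolute constant $C$ such that, for all $n$ and all $F\in\mathcal H_3(n)$,*
$$\Big|d_{\rm TV}(F,Z)-\tfrac1{48}\,\mathbb E|H_4(Z)|\operatorname{Cum}_4(F)\Big|\le C\operatorname{Cum}_4(F)^{5/4}.$$

### 2.2 Cartan's cubics

Consider real cubic forms $\Phi$ on $\mathbb R^n$ satisfying
$$|\nabla\Phi(x)|^2=9|x|^4,\qquad\Delta\Phi=0.\tag{2}$$
Cartan's theorem [2] states that, for $n\ge3$, a solution exists exactly when $n\in\{5,8,14,26\}$, and that it is unique up to an orthogonal change of variables. The solution $\Phi_n$ is $\sqrt6\operatorname{tr}X^3$ on traceless Hermitian $3\times3$ matrices over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$, with the Jordan product and $|X|^2=\operatorname{tr}X^2$.

**Proposition 2.** *Every $f\ne0$ satisfies*
$$\kappa(f)\ge\frac{36}n+\frac{72}{n(n+2)}.$$
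*Equality holds if and only if a multiple of $\sum f_{abc}x_ax_bx_c$ solves (2).*

In particular, $\Phi_{26}(\xi)$ has normalized fourth cumulant $270/(7\cdot26)$. Its variance is $2184$.

### 2.3 Weighted bispectrum statistics

We take the model of [4] at $f_{\rm NL}=0$. The field is Gaussian and isotropic, with power spectrum $C_\ell=A(1+\ell)^{-\alpha}$, $\alpha>2$. Fix $r\in(0,1/2)$. Let $\widetilde T_\ell$ be the component of degree $\ell$ divided by $\sqrt{C_\ell}$. In a real orthonormal basis of harmonics, the components with $rL\le\ell\le L$ have $n_L\sim(1-r^2)L^2$ independent standard Gaussian coefficients.

By the Gaunt formula, a linear combination of even-parity sample bispectra at distinct multipoles has the form
$$F_b=\sum_{rL\le\ell_1<\ell_2<\ell_3\le L}b(\ell_1,\ell_2,\ell_3)\int_{\mathbb S^2}\widetilde T_{\ell_1}\widetilde T_{\ell_2}\widetilde T_{\ell_3}\,dx.\tag{3}$$
It belongs to the third chaos. Up to a deterministic factor, the KSW estimator corresponds to
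$$b=\Gamma\Big(\frac{1+\ell_1}L,\frac{1+\ell_2}L,\frac{1+\ell_3}L\Big),\qquad\Gamma(t_1,t_2,t_3)=\frac{t_1^\alpha+t_2^\alpha+t_3^\alpha}{(t_1t_2t_3)^{\alpha/2}}.\tag{4}$$

## 3 Minimization of the fourth cumulant and optimal Gaussian approximation

### 3.1 Critical tensors

We work in a basis in which $\gamma$ is diagonal, with entries $\gamma_a\ge0$. Call $f$ *critical* if
$$(\gamma_a+\gamma_b+\gamma_c)f_{abc}+2f'_{abc}=30f_{abc}\qquad\text{for all }a,b,c.\tag{5}$$
This is the Lagrange equation for (1), scaled so that $\Phi_{26}$ has $\gamma_a=14$. Put
$$\lambda_a=\gamma_a-14,\qquad p=\lambda_a+\lambda_b+\lambda_c,\qquad\tau=6+p/2.$$
Then (5) reads $f'_{abc}=-\tau f_{abc}$.

For a function $\phi$ of $(a,b,c)$, write $\langle\phi\rangle=\sum f_{abc}^2\phi$. The deviation of $\gamma$ from $14I$ is measured by the nonnegative quantities
$$U=\langle\lambda_a^2\rangle,\qquad V=\langle\lambda_a^2\gamma_a\rangle,\qquad W=\langle\lambda_a^2\gamma_b\rangle.$$
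We also need
$$q=\|Q\|^2,\qquad w=\sum Q_{abcd}Q_{bacd},\qquad k=\sum Q_{abcd}M_{acbd},\qquad k_1=\sum\lambda_aQ_{abcd}M_{acbd},$$
$$\pi_1=\sum\lambda_aQ_{abcd}M_{abcd},\qquad\pi_2=\sum\lambda_eQ_{abcd}f_{abe}f_{cde},\qquad s_j=\tfrac13\sum\lambda_a^jS_{abcd}^2,$$
$$O=\sum\lambda_a\lambda_bM_{acbd}M_{adbc},\qquad\Omega=O+\langle\lambda_a^2\tau\rangle.$$
Here $O$ is the tetrahedron with weights $\lambda$ on two opposite edges.

On antisymmetric $n\times n$ matrices $\omega$, define the self-adjoint operators
$$\mathcal A\omega=\sum K_e\omega K_e,\qquad\mathcal B\omega=\sum\lambda_eK_e\omega K_e,\qquad(\mathcal N\omega)_{ab}=\tfrac12(\lambda_a+\lambda_b)\omega_{ab}.$$
For a symmetric matrix $X$, let $\mathcal Z_X\omega=X\omega+\omega X$.

In the next three lemmas $f$ is critical. The first evaluates the simpler contractions.

**Lemma 3.** *We have $\Omega\le V/2+2W-15U$, and*
$$s_0=\langle2-\tfrac23p\rangle,\qquad s_1=\langle\tfrac23p-\tfrac16p^2\rangle-\tfrac12U,\qquad s_2=30U-V-W\ge0,$$
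$$\pi_2=\langle12p+2p^2+\tfrac1{12}p^3\rangle,\qquad\pi_1=\pi_2-\tfrac12\Omega.$$
*Moreover,*
$$\operatorname{tr}\mathcal A^2=\langle10+\tfrac5{12}p\rangle,\qquad\operatorname{tr}\mathcal A^3=\tfrac12(\langle\tau^2\rangle-k),\qquad\operatorname{tr}\mathcal A^4=\tfrac12(q-w),$$
$$\operatorname{tr}\mathcal A^2\mathcal N=\langle\tfrac{10}3p+\tfrac16p^2\rangle-\tfrac14U,\qquad\operatorname{tr}\mathcal A^3\mathcal N=\tfrac12(\pi_1-k_1),$$
$$\operatorname{tr}\mathcal{AB}=\langle\tfrac{10}3p+\tfrac1{12}p^2\rangle+\tfrac12U,\qquad\operatorname{tr}\mathcal A^2\mathcal B=\tfrac12(\pi_2-k_1),$$
$$\|\mathcal{NA}\|^2+\|\mathcal B\|^2\le\mathcal E:=V+\tfrac32W-15U-\tfrac12\Omega.$$

The second contains the two sums of squares.

**Lemma 4.** *For every real $\nu$,*
$$q+2w-22k-44\langle\tau^2\rangle+121s_0-2\nu(k_1+2\pi_1)+22\nu s_1+\nu^2s_2\ge0.\tag{6}$$
*Furthermore,*
$$\mathcal R-2q-2w-10k-5k_1\ge0,\tag{7}$$
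*where*
$$\mathcal R=\langle296-296p-\tfrac{143}6p^2-\tfrac5{12}p^3\rangle+\tfrac{53}2U-\tfrac32W+\Omega.$$

The third limits the skewness of the spectrum of $\mathcal A$.

**Lemma 5.** *Let $J(h)=1091h^2-295h^3+5h^4$. Then*
$$\operatorname{tr}J(\mathcal A)+\tfrac{900}7\operatorname{tr}\mathcal A^2\mathcal N-\tfrac{423}{14}\operatorname{tr}\mathcal A^3\mathcal N+\tfrac{55}4\operatorname{tr}\mathcal{AB}-\tfrac{67}4\operatorname{tr}\mathcal A^2\mathcal B+8\mathcal E\ge0.\tag{8}$$
*If all $\lambda_a$ vanish and $\operatorname{tr}J(\mathcal A)=0$, then the spectrum of $\mathcal A$ lies in $\{-2,0,7\}$ and every $\mathcal Z_{K_e}$ preserves $\ker\mathcal A$.*

A positive combination of (6), (7) and (8) eliminates $q$, $w$, $k$ and $k_1$.

**Proposition 6.** *Every critical tensor satisfies*
$$132300\sum\lambda_a+2600\sum\lambda_a^2\le0.$$
*Hence $\Theta\le14n$, with equality only if $\gamma=14I$.*

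### 3.2 Sharp quantitative Gaussian approximation

**Theorem 7.** *For all $n\ge1$ and $F\in\mathcal H_3(n)$,*
$$\operatorname{Cum}_4(F)\ge\frac{270}{7n}.$$
*Equality holds if and only if $n=26m$ and, after an orthogonal change of variables,*
$$F=\frac1{\sqrt{2184\,m}}\sum_{j=1}^m\Phi_{26}(\xi^{(j)}),\qquad\xi=(\xi^{(1)},\dots,\xi^{(m)})\in(\mathbb R^{26})^m.$$

**Theorem 8.** *We have*
$$\lim_{n\to\infty}\ n\inf_{F\in\mathcal H_3(n)}d_{\rm TV}(F,Z)=C_*:=\frac{45}{56}\,\mathbb E|H_4(Z)|\approx2.25.$$

**Corollary 9.** *Assume the Gaussian model of Section 2.3. For any deterministic real weights $b=b_L$ with $\operatorname{Var}F_b>0$,*
$$\liminf_{L\to\infty}L^2\,d_{\rm TV}\Big(\frac{F_b}{\sqrt{\operatorname{Var}F_b}},Z\Big)\ge\frac{C_*}{1-r^2}.$$
*For the KSW weights (4), the inequality holds with $\frac75C_*$ in place of $C_*$.*

**Remark 10.**

1. In [4], the normalized fourth cumulant of the KSW estimator is estimated as $O(L^{-4})$ by discarding the mixed cumulants of different triples. These need not vanish when the triples share multipoles, and Proposition 2 already excludes that estimate. At $f_{\rm NL}=0$ the rate $L^{-2}$ in total variation remains valid, by Proposition 1 and the proof of Corollary 9. We use no result of [4].

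2. The extremizers in Theorem 7 are not required to have the form (3). We leave open the best constant within that rotation-invariant class.

## 4 Numerical illustration

The product $n\kappa$ does not change when independent copies of a form are added. The table gives its exact value for several forms. The last column is the limit of $N\,d_{\rm TV}$ for normalized sums of copies using $N$ variables in total, computed from Proposition 1 and $\mathbb E|H_4(Z)|\approx2.80$.

| Form | $n$ | $n\kappa$ | $\lim N\,d_{\rm TV}$ |
|---|---|---|---|
| $x^3-3x$ | 1 | $90$ | 5.25 |
| $xyz$ | 3 | $72$ | 4.20 |
| $x^3-3xy^2$ | 2 | $54$ | 3.15 |
| $\Phi_5$ | 5 | $324/7$ | 2.70 |
| $\Phi_8$ | 8 | $216/5$ | 2.52 |
| $\Phi_{14}$ | 14 | $81/2$ | 2.36 |
| $\Phi_{26}$ | 26 | $270/7$ | 2.25 |

By Corollary 9, the KSW estimator does asymptotically no better than the third row.

As a check on the lemmas, $\Phi_{26}$ has $\Theta=364$ and $(k,q,w)=(-50,554,-156)\,\Theta$. The eigenvalues of $\mathcal A$ are $7$ and $-2$, with multiplicities $52$ and $273$. All three of (6), (7) and (8) are then equalities.

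## 5 Proofs

### 5.1 Preliminary results

**Proof of Proposition 1.** Write $\kappa_j$ for the cumulants of $F$. Theorem 1.2 of [8], with $m=2$, bounds the total variation distance between the law of $F$ and the signed measure with density
$$\frac{e^{-x^2/2}}{\sqrt{2\pi}}\Big(1+\sum_{j=3}^7\frac{\mathbb EH_j(F)}{j!}H_j(x)\Big)$$
by $C(\operatorname{Var}|\nabla F|^2)^{3/2}$. This is $O(\kappa_4^{3/2})$ by [12, Lemma 5.2.4]. The odd terms vanish by symmetry, while $\mathbb EH_4(F)=\kappa_4$ and $\mathbb EH_6(F)=\kappa_6$.

The iterated Gamma operator $\Gamma_4(F)$ is a polynomial of bounded degree with $\kappa_6=120\,\mathbb E[F\Gamma_4(F)]$ [12, Chapter 8]. It satisfies $\mathbb E|\Gamma_4(F)|\le C\kappa_4^{5/4}$ [1, Proposition 4.3]. Hypercontractivity therefore gives $|\kappa_6|\le C\kappa_4^{5/4}$. Since $|T|\le P\le\Theta^2$, we have $\kappa_4\le90$, and the claim follows. ∎

**Proof of Proposition 2.** Let $E_{abcd}=\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Then
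$$\|S\|^2=3(P+2T),\qquad\|E\|^2=3n(n+2),\qquad\langle S,E\rangle=6\Theta+3\sum(\operatorname{tr}K_a)^2.$$
By Cauchy–Schwarz, $P+2T\ge4\Theta^2/(n(n+2))$ and $P\ge\Theta^2/n$. Insert these in (1).

The first inequality is an equality exactly when all $K_a$ are traceless and $S$ is a multiple of $E$. This is (2) up to scaling. In that case, contracting two indices of $S$ shows that $\gamma$ is scalar, so the second inequality is an equality too. ∎

### 5.2 Main results

Let $K'_e=(f'_{ebc})_{b,c}$ and $K_{ab}=\sum f_{abe}K_e$. The definitions give
$$\sum f_{cde}K_cK_d=\sum K_cK_eK_c=K'_e,\tag{9}$$
$$S_{abij}=(K_aK_b+K_bK_a+K_{ab})_{ij},\qquad R_{abij}=[K_a,K_b]_{ij},\qquad R_{aibj}=(K_{ab}-K_bK_a)_{ij}.\tag{10}$$

Number the pairings $ab|cd$, $ac|bd$, $ad|bc$ by $1,2,3$. Let $M^{(i)}$ be the copy of $M$ with pairing $i$. Let $Q^{(i)}$ be the copy of $Q$ in which the indices paired by $i$ are opposite in the trace. Thus $Q^{(1)},Q^{(2)},Q^{(3)}$ have entries $Q_{acbd},Q_{abcd},Q_{abdc}$.

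For $i\ne j$, (9) gives $\langle Q^{(i)},M^{(j)}\rangle=\|f'\|^2=\langle\tau^2\rangle$. Also $\langle Q^{(i)},M^{(i)}\rangle=k$. The graph of $k$ is the complete bipartite graph on $3+3$ vertices, which is edge-transitive. A weight $\lambda$ on any one of its edges therefore gives $k_1$.

**Proof of Lemma 3.** By the symmetry of $f$,
$$\langle\lambda_a\rangle=\tfrac13\langle p\rangle,\qquad\langle\lambda_a\lambda_b\rangle=\tfrac16\langle p^2\rangle-\tfrac12U,\qquad\langle\lambda_a^2\tau\rangle=\tfrac12V+W-15U.\tag{11}$$
Cauchy–Schwarz gives $O\le\sum\lambda_a^2M_{acbd}^2=W$, which proves the bound on $\Omega$.

Write $\lambda$ for the diagonal matrix $\gamma-14I$, and let $\theta_{ee'}=\sum\lambda_bf_{ebc}f_{e'bc}$. By (5),
$$\sum M_{ebcd}M_{e'bcd}=(14\gamma+\theta)_{ee'},\qquad\sum M_{ebcd}M_{e'cbd}=\sum f_{ebc}f'_{e'bc}=-\big(\gamma(6+\tfrac12\lambda)+\theta\big)_{ee'}.$$
Hence the matrices $\sigma_{ee'}=\sum S_{ebcd}S_{e'bcd}$ and $\rho_{ee'}=\sum R_{ebcd}R_{e'bcd}$ are
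$$\sigma=3\big(\gamma(2-\lambda)-\theta\big),\qquad\rho=2\big(\gamma(20+\tfrac12\lambda)+2\theta\big).\tag{12}$$
It follows that $s_j=\langle\lambda_a^j(2-\lambda_a-\lambda_b)\rangle$, and (11) gives the stated values. The inequality $s_2\ge0$ holds by definition.

By (9), $\pi_2=\langle\lambda_a\tau^2\rangle=\frac13\langle p\tau^2\rangle$. Again by (9), both $\pi_1$ and $\pi_2$ are tetrahedra with $f'$ at one vertex and $\lambda$ on one edge. The edge meets that vertex for $\pi_2$ and does not for $\pi_1$. Substitute $f'=-(6+p/2)f$. The two expansions differ in a single term. For $\pi_1$ it is $-O/2$. For $\pi_2$ it is $-\frac12$ times the tetrahedron with $\lambda^2$ on one edge, that is, $\frac12\langle\lambda_a^2\tau\rangle$. Thus $\pi_1=\pi_2-\Omega/2$.

Say that an operator has kernel $X$ if it maps $\omega$ to $\frac12\sum X_{abcd}\omega_{cd}$. The Hilbert–Schmidt product of two operators is one quarter of the product of their antisymmetric kernels. By (10), the kernels of $\mathcal A$ and $\mathcal A^2$ are, respectively,
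$$R=M^{(2)}-M^{(3)},\qquad Q^{(3)}-Q^{(2)}.\tag{13}$$
The kernel of $\mathcal B$ is that of $\mathcal A$ with a weight $\lambda_e$ on the contracted index. This gives the formulas for $\operatorname{tr}\mathcal A^3$, $\operatorname{tr}\mathcal A^4$, $\operatorname{tr}\mathcal A^3\mathcal N$ and $\operatorname{tr}\mathcal A^2\mathcal B$. It also gives
$$\operatorname{tr}\mathcal A^2=\tfrac12\langle\gamma_a+\tau\rangle,\qquad\operatorname{tr}\mathcal{AB}=\tfrac12\langle\lambda_a(\gamma_a+\tau)\rangle,\qquad\|\mathcal B\|^2=\tfrac12(V-O),$$
$$\operatorname{tr}\mathcal A^2\mathcal N=\tfrac14\operatorname{tr}\lambda\rho=\tfrac12\langle\lambda_a(\gamma_b+\tau)\rangle,\qquad\|\mathcal{NA}\|^2\le\tfrac14\operatorname{tr}\lambda^2\rho=\tfrac12\langle\lambda_a^2(\gamma_b+\tau)\rangle.$$
Now apply (11). ∎

**Proof of Lemma 4.** The left side of (6) is one third of the squared norm of the tensor
$$Q_{acbd}+Q_{abcd}+Q_{abdc}-(11+\nu\lambda_a)S_{abcd}.$$

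For (7), let $X_{abc,ijl}=\sum S_{abie}R_{ecjl}$. Let $\bar X$ be the sum of the nine tensors obtained by cyclically permuting $abc$ and, independently, $ijl$. Since $X$ is symmetric in $ab$ and antisymmetric in $jl$,
$$\|\bar X\|^2=9(N_1+2N_2+2N_3+4N_4),$$
where $N_1,\dots,N_4$ are the inner products of $X_{abc,ijl}$ with $X_{abc,ijl}$, $X_{acb,ijl}$, $X_{abc,jli}$ and $X_{acb,jli}$, respectively.

Let $G^{(i)}$ be $M^{(i)}$ with a weight $\gamma_e$ on its contracted index. Let $D^{(i)}$ be $M^{(i)}$ with one factor $f$ replaced by $f'$. None of the inner products below depends on which factor is replaced, so we use one symbol for both choices. With this convention, (10) gives
$$\begin{aligned}
\sum S_{abij}S_{cdij}&=2Q^{(2)}+2Q^{(3)}+G^{(1)}+4D^{(1)}=:\Xi,\\
\sum R_{abij}R_{cdij}&=2Q^{(3)}-2Q^{(2)},\\
\sum R_{aibj}R_{cidj}&=G^{(1)}-2D^{(1)}+Q^{(3)},\\
\sum S_{abij}R_{cidj}&=G^{(1)}+D^{(1)}-Q^{(2)}-Q^{(3)}.
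\end{aligned}$$
For $i\ne j$ we have $\langle Q^{(i)},Q^{(i)}\rangle=q$ and $\langle Q^{(i)},Q^{(j)}\rangle=w$. Put $\pi_G=\langle Q^{(i)},G^{(j)}\rangle$. By (5) and (9), the remaining products are
$$\begin{aligned}
k_G&:=\langle Q^{(i)},G^{(i)}\rangle=14k+k_1,\\
k_D&:=\langle Q^{(i)},D^{(i)}\rangle=-6k-\tfrac32k_1,\\
T_{GG}&:=\langle G^{(i)},G^{(j)}\rangle=\Omega-\langle\tau\gamma_a^2\rangle,\\
T_{GD}&:=\langle G^{(i)},D^{(j)}\rangle=14\langle\tau^2\rangle+\pi_1,\\
T_{DD}&:=\langle D^{(i)},D^{(j)}\rangle=\langle Q^{(i)},D^{(j)}\rangle=-6\langle\tau^2\rangle-\pi_1-\tfrac12\pi_2.
\end{aligned}$$
In $N_2$, $N_3$ and $N_4$, first contract the factors that share two indices. After renumbering the pairings, we obtain
$$\begin{aligned}
N_2&=2\langle\Xi,Q^{(1)}-Q^{(2)}\rangle\\
&=4w-4q+2k_G+8k_D-2\pi_G-8T_{DD},\\
N_3&=-\langle\Xi,G^{(2)}-2D^{(2)}+Q^{(1)}\rangle\\
&=-4w-3k_G-2\pi_G+12T_{DD}-2T_{GD}-T_{GG},\\
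N_4&=-\langle G^{(1)}+D^{(1)}-Q^{(2)}-Q^{(3)},\ G^{(2)}+D^{(2)}-Q^{(1)}-Q^{(3)}\rangle\\
&=-q-3w+2k_G+2k_D+2\pi_G+T_{DD}-2T_{GD}-T_{GG}.
\end{aligned}$$
Consequently,
$$0\le\tfrac1{54}\|\bar X\|^2=\tfrac16N_1+(2T_{DD}-2T_{GD}-T_{GG})-2q-2w-10k-5k_1.$$
The expression in parentheses equals
$$\langle\tau\gamma_a^2-40\tau^2\rangle-5\pi_2+\Omega=-\langle264+146p+\tfrac{46}3p^2+\tfrac5{12}p^3\rangle+\tfrac12V+W-15U+\Omega.$$
Finally $N_1=\operatorname{tr}\sigma\rho$, so (12) and (11) give
$$\begin{aligned}
\tfrac16N_1&=\big\langle\gamma_a(2-\lambda_a)(20+\tfrac12\lambda_a)-\gamma_a\lambda_b(16+\tfrac52\lambda_a)\big\rangle-2\|\theta\|^2\\
&\le\langle560-150p-\tfrac{17}2p^2\rangle+\tfrac{83}2U-\tfrac12V-\tfrac52W.
\end{aligned}$$
The right sides of the last two displays add up to $\mathcal R$. ∎

**Proof of Lemma 5.** *Step 1: operator relations.* Write $\mathcal Z_e=\mathcal Z_{K_e}$. We claim that
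$$\sum\mathcal Z_e^2=28+2\mathcal N+2\mathcal A,\qquad\sum\mathcal Z_e\mathcal A\mathcal Z_e=-12\mathcal A-\mathcal B-\mathcal{NA}-\mathcal{AN},\qquad\mathcal A\le7+\tfrac12\mathcal N.\tag{14}$$
The first relation follows from $\sum K_e^2=\gamma$. For the second, (9) gives
$$\sum\mathcal Z_e\mathcal A\mathcal Z_e\omega=\sum(K'_a\omega K_a+K_a\omega K'_a)+2\sum K_eK_a\omega K_eK_a.$$
The $(b,c)$ entry of the last sum is $\sum Q_{bicj}\omega_{ij}$. It vanishes because $Q_{bicj}$ is symmetric in $i,j$. It remains to substitute
$$K'_a=-(6+\tfrac12\lambda_a)K_a-\tfrac12(\lambda K_a+K_a\lambda).$$
For the third, the tensor $\sum_i(\omega_{ai}f_{ibc}+\omega_{bi}f_{aic}+\omega_{ci}f_{abi})$ has squared norm $3\langle\omega,(14+\mathcal N-2\mathcal A)\omega\rangle$.

*Step 2: a nonnegative test function.* For $h\in\mathbb R$, put $x=\max(h,0)/7$ and $z=\max(-h,0)/2$. Define
$$u(h)=28x^2+143x^3+28z^2+26z^3,\qquad v(h)=77x+130x^2+14z+13z^2,$$
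$$\varphi(h,h')=u(h)+u(h')+v(h)h'+v(h')h.$$
This symmetric function is nonnegative. That is clear when $h,h'\ge0$, and otherwise
$$\varphi(h,h')=\begin{cases}(x-z')^2(28+143x+26z'),&h\ge0\ge h',\\(z-z')^2(28+26z+26z'),&h,h'\le0.\end{cases}$$

Take an orthonormal eigenbasis $\omega_i$ of $\mathcal A$, with eigenvalues $h_i$. The numbers $\beta_{ij}=\sum_e\langle\mathcal Z_e\omega_i,\omega_j\rangle^2$ are nonnegative and symmetric in $i,j$. The sums $\sum_j\beta_{ij}$ and $\sum_j\beta_{ij}h_j$ are the diagonal entries of the first two operators in (14). Using also the third relation, we get
$$\begin{aligned}
0&\le\tfrac74\sum\beta_{ij}\varphi(h_i,h_j)+9765\sum x_i^3\big(7+\tfrac12\mathcal N_{ii}-h_i\big)\\
&=\sum\big(g_0(h_i)+g_1(h_i)\mathcal N_{ii}-g_2(h_i)\mathcal B_{ii}\big),
\end{aligned}\tag{15}$$
where
$$g_0=7(14+h)u-42hv+9765x^3(7-h),\qquad g_1=7u-7hv+\tfrac{9765}2x^3,\qquad g_2=\tfrac72v.$$

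*Step 3: reduction to polynomials.* Let $\bar x=x(1-x)$ and $\bar z=z(1-z)$. Comparing coefficients on the half-lines $h=7x$ and $h=-2z$ gives
$$\begin{aligned}
g_0&=J(h)-73353\,\bar x^2-444\,\bar z^2,\\
g_1&=\tfrac{900}7h^2-\tfrac{423}{14}h^3-h\big(1411\,\bar x-\tfrac{428}7\bar z\big),\\
g_2&=-\tfrac{55}4h+\tfrac{67}4h^2+\tfrac{1463}4\bar x+\tfrac{43}2\bar z.
\end{aligned}$$
The polynomial parts produce the traces in (8). With $y=h_i\mathcal N_{ii}$ and $y'=\mathcal B_{ii}$, the rest of the $i$-th summand in (15) is
$$-73353\,\bar x^2-\bar x\big(1411y+\tfrac{1463}4y'\big)\qquad\text{or}\qquad-444\,\bar z^2+\bar z\big(\tfrac{428}7y-\tfrac{43}2y'\big),$$
according to the sign of $h_i$. Each is at most $8(y^2+y'^2)$, by completing the square, because
$$1411^2+(1463/4)^2<32\cdot73353,\qquad(428/7)^2+(43/2)^2<32\cdot444.$$
Their sum over $i$ is thus at most $8(\|\mathcal{NA}\|^2+\|\mathcal B\|^2)\le8\mathcal E$. This proves (8).

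If $\lambda=0$ and $\operatorname{tr}J(\mathcal A)=0$, then (15) forces $\bar x_i=\bar z_i=0$ and $\beta_{ij}\varphi(h_i,h_j)=0$. Hence $h_i\in\{-2,0,7\}$. Since $\varphi(7,0)$ and $\varphi(-2,0)$ are positive, $\beta_{ij}=0$ whenever exactly one of $h_i,h_j$ is zero. ∎

**Proof of Proposition 6.** Take $\nu=53/112$, and add $5$ times (6), $15/4$ times (7), and (8). Substitute from Lemma 3 the traces of $\mathcal A^3$, $\mathcal A^4$, $\mathcal A^3\mathcal N$ and $\mathcal A^2\mathcal B$. The coefficients of $q$, $w$, $k$ and $k_1$ are then
$$5-\tfrac{15}2+\tfrac52,\qquad10-\tfrac{15}2-\tfrac52,\qquad-110-\tfrac{75}2+\tfrac{295}2,\qquad-\tfrac{265}{56}-\tfrac{75}4+\tfrac{423}{28}+\tfrac{67}8,$$
and all four vanish.

The terms that remain have a nonnegative sum. They are listed below with their expansions from Lemmas 3 and 4. Entries are rounded to three decimals, and the first two totals are exact.

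| Term | $\langle1\rangle$ | $\langle p\rangle$ | $\langle p^2\rangle$ | $\langle p^3\rangle$ | $U$ | $V$ | $W$ | $\Omega$ |
|---|---|---|---|---|---|---|---|---|
| $1091\operatorname{tr}\mathcal A^2$ | 10910 | 454.583 | | | | | | |
| $-\frac{735}2\langle\tau^2\rangle$ | −13230 | −2205 | −91.875 | | | | | |
| $605s_0$ | 1210 | −403.333 | | | | | | |
| $110\nu s_1$ | | 34.702 | −8.676 | | −26.027 | | | |
| $5\nu^2s_2$ | | | | | 33.590 | −1.120 | −1.120 | |
| $\frac{900}7\operatorname{tr}\mathcal A^2\mathcal N$ | | 428.571 | 21.429 | | −32.143 | | | |
| $\frac{55}4\operatorname{tr}\mathcal{AB}$ | | 45.833 | 1.146 | | 6.875 | | | |
| $-\frac{172}7\pi_1-\frac{67}8\pi_2$ | | −395.357 | −65.893 | −2.746 | | | | 12.286 |
| $8\mathcal E$ | | | | | −120 | 8 | 12 | −4 |
| $\frac{15}4\mathcal R$ | 1110 | −1110 | −89.375 | −1.562 | 99.375 | | −5.625 | 3.75 |
| **Total** | 0 | −3150 | −233.244 | −4.308 | −38.330 | 6.880 | 5.255 | 12.036 |

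Since $p\ge-42$ and $42\cdot4.31<233$, the terms in $p^2$ and $p^3$ have a nonpositive sum.

Next use $\Omega\le V/2+2W-15U$. To within $0.01$, the coefficients of $U$, $V$ and $W$ become $-218.87$, $12.90$ and $29.33$. These three quantities are nonnegative, and $W\le30U-V$. Therefore
$$3150\langle p\rangle\le-218U+13V+30W\le682U-17V=\sum\lambda_a^2\,\gamma_a(682-17\gamma_a)\le6841\sum\lambda_a^2.$$
On the other hand,
$$\langle p\rangle=3\sum\gamma_a\lambda_a=42\sum\lambda_a+3\sum\lambda_a^2.$$
This proves the inequality. The last assertion follows from $\Theta=14n+\sum\lambda_a$. ∎

**Proof of Theorem 7.** *The bound.* The function (1) attains its minimum on the unit sphere of symmetric tensors. At a minimizer $f$, in a basis that diagonalizes $\gamma$, the gradients of $P$ and $T$ are $\frac43(\gamma_a+\gamma_b+\gamma_c)f_{abc}$ and $4f'_{abc}$. So (5) holds with $30$ replaced by a multiplier $\mu$. Pairing with $f$ gives $\mu\Theta=3P+2T>0$, and we may rescale $f$ so that $\mu=30$. By Proposition 6,
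$$\kappa(f)=\frac{540}\Theta\ge\frac{270}{7n}.$$
Sums of copies of $\Phi_{26}$ attain the bound, by Proposition 2 and the additivity of cumulants.

*The equality case.* If equality holds, then $f$ is a minimizer. We may take it critical, and then $\gamma=14I$. If a proper nonzero subspace is invariant under all $K_a$, then $f$ splits as an orthogonal sum of two critical tensors, each with $\gamma=14I$. It thus suffices to show that $f$ is the tensor of $\Phi_{26}$ when no such subspace exists.

For $\lambda=0$, the sum of $5$ times (6) and $15/4$ times (7) reads $\operatorname{tr}J(\mathcal A)\le0$. Together with (8), this shows that the second part of Lemma 5 applies. Hence
$$\Pi=(\mathcal A^2-5\mathcal A)/14$$
is the orthogonal projection onto the range of $\mathcal A$, and it commutes with every $\mathcal Z_{K_e}$. It is nonzero, since $\operatorname{tr}\mathcal A^2=140n$. By (13), its kernel satisfies
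$$\Pi_{abcd}+\Pi_{acdb}+\Pi_{adbc}=0.\tag{16}$$

Let $\mathcal J$ be the linear space of symmetric matrices $X$ for which $\mathcal Z_X$ commutes with $\Pi$. In an eigenbasis of $X$, with eigenvalues $\mu_a$, membership means that $\Pi_{abcd}\ne0$ implies $\mu_a+\mu_b=\mu_c+\mu_d$. By (16), a nonzero entry then also forces
$$\mu_a+\mu_c=\mu_b+\mu_d\qquad\text{or}\qquad\mu_a+\mu_d=\mu_b+\mu_c.$$
Thus $(\mu_a,\mu_b)$ and $(\mu_c,\mu_d)$ agree up to order. It follows that $\mathcal J$ contains every polynomial in each of its elements. By polarization, it is closed under $(X,X')\mapsto XX'+X'X$, and hence under $(X,X')\mapsto XX'X$.

Let $x$ maximize the cubic form of $f$ on the unit sphere, with maximum $m_0>0$. By the first- and second-order conditions, $\sum x_aK_a$ has eigenvalue $m_0$ on $x$ and eigenvalues at most $m_0/2$ on $x^\perp$. Therefore $xx^\top\in\mathcal J$.

Put $\mathcal V=\mathcal Jx$. Every $y=Xx$ in $\mathcal V$ satisfies $yy^\top=Xxx^\top X\in\mathcal J$. Conversely, if $yy^\top\in\mathcal J$ and $\langle x,y\rangle\ne0$, then $y\in\mathcal V$. Now take $y\in\mathcal V$ with $\langle x,y\rangle\ne0$, and $X\in\mathcal J$. For small $\varepsilon$, the converse applies to $(I+\varepsilon X)y$, so $Xy\in\mathcal V$. Such vectors $y$ span $\mathcal V$. Hence $\mathcal V$ is invariant under all $K_a$, so $\mathcal V=\mathbb R^n$ and $\mathcal J$ contains all symmetric matrices.

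Choosing $X$ with distinct eigenvalues now shows that every antisymmetric matrix of rank two is an eigenvector of $\Pi$. Its eigenvalue is $0$ or $1$, and is constant because the Grassmannian of planes is connected. So $\Pi$ is the identity.

The operator $\mathcal A$ therefore has only the eigenvalues $7$ and $-2$, with multiplicities $m_+$ and $m_-$. The equations $\operatorname{tr}J(\mathcal A)=0$ and $\operatorname{tr}\mathcal A^2=140n$ become
$$4m_-=21m_+,\qquad49m_++4m_-=140n.$$
Thus $n(n-1)/2=m_++m_-=25n/2$, and $n=26$. In this dimension our bound coincides with that of Proposition 2. Its equality case and Cartan's theorem identify the form with $\Phi_{26}$. ∎

**Proof of Theorem 8.** Apply Proposition 1 to a normalized sum of $\lfloor n/26\rfloor$ copies of $\Phi_{26}$. The upper limit is then at most $\frac{270}{7\cdot48}\mathbb E|H_4(Z)|=C_*$.

Now let $F_n\in\mathcal H_3(n)$ come within $n^{-2}$ of the infimum. Then $F_n\to Z$ in law, so $\operatorname{Cum}_4(F_n)\to0$ by hypercontractivity. Proposition 1 and Theorem 7 give $n\,d_{\rm TV}(F_n,Z)\ge C_*-o(1)$. ∎

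**Proof of Corollary 9.** The first claim follows from Theorem 8 with $n=n_L$.

For the second, let $Y_a$ be a real orthonormal basis of the harmonics in the band, with degrees $\ell_a$. For a symmetric function $b$ on triples in the band, put
$$f^b_{ace}=b(\ell_a,\ell_c,\ell_e)\int Y_aY_cY_e.$$
Extend the weights (4) symmetrically, with value zero when two multipoles coincide. Then $F_b=I_3(f^b)/6$.

By the Gaunt formula and the orthogonality of the $3j$-symbols [10], the matrix $\gamma$ of $f^b$ is diagonal, with
$$\gamma_a=\frac1{4\pi}\sum_{\ell,\ell'}b(\ell_a,\ell,\ell')^2(2\ell+1)(2\ell'+1)\begin{pmatrix}\ell_a&\ell&\ell'\\0&0&0\end{pmatrix}^2.$$
We also use the sum rule
$$\sum_{\ell'\ge0}(2\ell'+1)\begin{pmatrix}\ell_a&\ell&\ell'\\0&0&0\end{pmatrix}^2=1.$$
For any uniformly bounded $b$, these give $\gamma_a\le CL^2$ and $P\le CL^2\Theta\le C'L^6$.

On even triples in $[2L/3,L]^3$, Stirling's formula bounds the squared symbol below by $cL^{-2}$. Hence $\Theta\ge c'L^4$ for the KSW weights. In particular $\kappa(f^b)=O(L^{-2})$.

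We claim that $\liminf L^{-6}T(f^b)\ge0$. Fix $\varepsilon>0$. Choose finitely many nonnegative $g_i\in C_c^\infty(r,1)$, with supports of diameter at most $\varepsilon$, whose sum is at most one and equals one on $[r+\varepsilon,1-\varepsilon]$. Pick $t_i$ in the support of $g_i$, and set
$$\tilde b(\ell_1,\ell_2,\ell_3)=\sum_{i,j,l}\Gamma(t_i,t_j,t_l)\,g_i(\ell_1/L)g_j(\ell_2/L)g_l(\ell_3/L).$$
The difference $b-\tilde b$ is bounded. For large $L$ it is $O(\varepsilon)$, except when two multipoles coincide or one lies within $\varepsilon L$ of an endpoint. By the sum rule, these exceptional triples contribute $O(L^3+\varepsilon L^4)$ to $\|f^{b-\tilde b}\|^2$. Thus $P(f^{b-\tilde b})\le C\varepsilon L^6$ for large $L$.

By two applications of Cauchy–Schwarz, a tetrahedron with tensors $f_1,\dots,f_4$ at its vertices has absolute value at most $\prod P(f_i)^{1/4}$. Therefore
$$|T(f^b)-T(f^{\tilde b})|\le C\varepsilon^{1/4}L^6.$$

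By the addition formula, $T(f^{\tilde b})$ is a fixed nonnegative combination of integrals
$$\int_{(\mathbb S^2)^4}\prod_{i<j}\Psi_{g_{ij}}(\vartheta_{ij})\,dx_1\cdots dx_4,\qquad\Psi_g(\vartheta)=\sum_\ell g(\ell/L)\frac{2\ell+1}{4\pi}P_\ell(\cos\vartheta).$$
Here $P_\ell$ is the Legendre polynomial, $\vartheta_{ij}$ is the distance from $x_i$ to $x_j$, and each $g_{ij}\in C_c^\infty(r,1)$ is nonnegative.

These kernels satisfy $|\Psi_g(\vartheta)|\le C_{g,m}L^2(1+L\vartheta)^{-m}$ for every $m$ [11]. By the Mehler–Heine formula, locally uniformly in $y\in\mathbb R^2$,
$$L^{-2}\Psi_g(|y|/L)\to\psi_g(y)=(2\pi)^{-2}\int_{\mathbb R^2}g(|\zeta|)e^{i\zeta\cdot y}\,d\zeta.$$
Use normal coordinates at $x_4$, rescaled by $L$, and dominated convergence. Each of the integrals above, divided by $L^6$, tends to
$$4\pi\int_{(\mathbb R^2)^3}\prod_{i<j}\psi_{g_{ij}}(y_i-y_j)\,dy_1dy_2dy_3,\qquad y_4=0.$$
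The integrand is an integrable product of continuous positive definite functions on $\mathbb R^6$, so the limit is nonnegative. Letting $\varepsilon\to0$ proves the claim.

Finally, (1) and $P\ge\Theta^2/n_L$ give
$$\liminf_{L\to\infty}n_L\,\kappa(f^b)\ge54=\frac75\cdot\frac{270}7.$$
Since $\kappa(f^b)\to0$, Proposition 1 completes the proof. ∎
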